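# Best Possible Error Constants for Lavrentiev Regularization under General Source Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ill-posed equations $Ax=y$ with known noise level, where $A$ is a bounded, injective, non-negative and self-adjoint Hilbert space operator with non-closed range. Nair and Tautenhahn proved that Lavrentiev regularization of order $m$ with the rule of Raus is order optimal for source functions $\varphi$ with concave $\varphi^{1/m}$. Their error constant is at best $m+3$. We show that the smallest constant valid for this whole class of source functions is
$$c_m=\sqrt{m+1}\;m^{\frac{m}{2(m+1)}},$$
and that it is attained a posteriori, for every noise level and without knowledge of the source set. For $m\ge2$ the rule of Raus attains it if and only if its parameter is $C=\sqrt{m+1}$. For $m=1$ that rule never attains $c_1=\sqrt2$, and its exact constant is $\sqrt{C+1}$ when $C\ge\sqrt2$. We give a new rule which attains $\sqrt2$. For $\varphi(\lambda)=\lambda^m$, no choice of the regularization parameter improves on $c_m$, even if it uses the exact solution.

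**Keywords:** *Ill-posed problems, Lavrentiev regularization, a posteriori rules, general source conditions, sharp error bounds*

**AMS subject classification:** 65J20, 47A52

## 1. Introduction

Let $A$ be a bounded, injective, non-negative and self-adjoint operator with non-closed range on a Hilbert space $X$. We want to recover the solution $x^\dagger$ of
$$Ax=y \tag{1.1}$$
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, where $\delta>0$ is known. These assumptions hold throughout. *Lavrentiev regularization of order $m$* (see [3, 5]) computes $x_\alpha^\delta=x_{\alpha,m}^\delta$ from
$$x_{\alpha,0}^\delta=0,\qquad (A+\alpha I)x_{\alpha,j}^\delta=y^\delta+\alpha x_{\alpha,j-1}^\delta\quad(j=1,\dots,m). \tag{1.2}$$
The ordinary method is the case $m=1$. We write $x_\alpha$ for the approximation with exact data, and put $B_\alpha=\alpha(A+\alpha I)^{-1}$ and $x_\infty^\delta=0$. The standard a posteriori choice of $\alpha$ goes back to [8].

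**Rule of Raus.** *Fix $C>1$. If $\|y^\delta\|\le C\delta$, take $\alpha=\infty$. Otherwise take the unique solution of*
$$\|B_\alpha^{m+1}y^\delta\|=C\delta. \tag{1.3}$$

On a source set $M_{\varphi,E}=\{\varphi(A)v:\|v\|\le E\}$ with $E>0$, errors are compared with the number
$$\omega=E\varphi(\beta),\qquad\text{where }E\beta\varphi(\beta)=\delta. \tag{1.4}$$
In the notation of [5], $\omega=E\rho^{-1}(\delta/E)$ with $\rho(\lambda)=\lambda\varphi^{-1}(\lambda)$. For strictly increasing $\varphi$ with $\varphi(0+)=0$ and concave $\varphi^{1/m}$, Nair and Tautenhahn [5, Theorems 4.3 and 5.2] proved that rule (1.3) yields
$$\|x_\alpha^\delta-x^\dagger\|\le c_0\,\omega\qquad(x^\dagger\in M_{\varphi,E}) \tag{1.5}$$
with $c_0=C+1+m\max\{1,(C-1)^{-1}\}$. This constant is at least $m+3$.

The closest related results concern quasi-optimality; see Raus [8], Plato and Hämarik [7], and Raus and Hämarik [9]. There the error is bounded by a multiple of $\inf_\alpha(\|x_\alpha-x^\dagger\|+m\delta/\alpha)$. For $m=1$, Plato [6] showed that this infimum is comparable with the worst case error of the best parameter, even for accretive operators. Such results settle the order of the error, but they do not give the best constant in (1.5). Indeed, for $\varphi(\lambda)=\lambda^m$ the infimum can be asymptotically $(m+1)\omega$, and $m+1>c_m$. Optimal error bounds for a priori choices adapted to a known source set were studied by Vainikko [13] and Tautenhahn [12]. Other recent work treats nonlinear equations, unknown noise levels and random noise [2, 10, 11].

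Our aim is to find the best constant in (1.5) together with a posteriori rules that attain it. To our knowledge this has not been done before. The constant is
$$c_m=\sqrt{m+1}\;m^{\frac m{2(m+1)}}. \tag{1.6}$$
Thus the values $4,5,6$ for $m=1,2,3$ are replaced by $\sqrt2$, $2.18\ldots$, $3.01\ldots$.

Section 2 contains the lower bounds, and Section 3 collects estimates for a fixed parameter. In Section 4 we treat $m=1$, where a new rule is needed. Section 5 treats $m\ge2$, and Section 6 gives an application to inverse heat conduction.

## 2. Source sets and lower bounds

We work with the following class of source functions.

**Assumption A$_m$.** *The function $\varphi:(0,\infty)\to(0,\infty)$ is non-decreasing, and $\varphi^{1/m}$ is concave.*

A function with these properties on an interval $(0,\lambda_0]$ with $\lambda_0\ge\|A\|$ is continued by the constant $\varphi(\lambda_0)$. Equation (1.4) then defines $\omega$ for every $\delta>0$. For the source functions of [5] and $\delta/E\in\sigma(A\varphi(A))$, we have
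$$\omega=\sup\{\|x\|:x\in M_{\varphi,E},\ \|Ax\|\le\delta\}$$
by [5, Theorem 2.1], so no method has a smaller worst case error. This explains the role of $\omega$ but is not needed below.

Assumption A$_m$ enters only through the following representation.

**Lemma 2.1.** *Let Assumption A$_m$ hold and $x^\dagger\in M_{\varphi,E}$. Then there are $p\in[0,1]$ and $v\in X$ with*
$$x^\dagger=\omega\Big((1-p)I+\frac{p\omega}{\delta}A\Big)^mv,\qquad\|v\|\le1. \tag{2.1}$$

**Proof.** A supporting line of $\varphi^{1/m}$ at $\beta=\delta/\omega$ is positive on $(0,\infty)$, so its coefficients are non-negative. Hence $E\varphi(\lambda)\le\omega(1-p+p\lambda/\beta)^m$ for some $p\in[0,1]$. The quotient of the two sides defines a contraction, and (2.1) follows. ∎

For the lower bound we place the noise at the bottom of the spectrum. This idea is used in [6, Theorem 3.8], which essentially contains the case $m=1$ of part (i) below.

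**Theorem 2.2.** *Let $\varphi(\lambda)=\lambda^m$ and $x^\dagger=A^mv$ with $\|v\|=E>0$, so that $\omega=E^{\frac1{m+1}}\delta^{\frac m{m+1}}$. There are data $y^\delta$ with $\|y-y^\delta\|=\delta$ such that:*

(i) $\displaystyle\liminf_{\delta\to0}\ \omega^{-1}\inf_{0<\alpha\le\infty}\|x_\alpha^\delta-x^\dagger\|\ge c_m$.

(ii) *If $\alpha$ is chosen by rule (1.3) with $C\ne\sqrt{m+1}$, then $\displaystyle\liminf_{\delta\to0}\omega^{-1}\|x_\alpha^\delta-x^\dagger\|>c_m$.*

**Proof.** The spectral projection $Q$ of $A$ for $[0,\delta]$ is non-zero because $0\in\sigma(A)$. Choose $z=Qz$ with $\|z\|=\delta$ and put $y^\delta=y+z$. Then
$$e:=x^\dagger-x_\alpha^\delta=B_\alpha^mx^\dagger-g_\alpha(A)z,\qquad g_\alpha(\lambda)=\frac{1-(1+\lambda/\alpha)^{-m}}\lambda,$$
where $B_\infty=I$ and $g_\infty=0$. It suffices to consider sequences $\delta\to0$ and parameters $\alpha$ along which $\|e\|=O(\omega)$.

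We have $(I-Q)e=(I-Q)B_\alpha^mx^\dagger$ and $\|QB_\alpha^mx^\dagger\|\le E\delta^m=o(\omega)$. Hence both $\|B_\alpha^mx^\dagger\|$ and $\|g_\alpha(A)z\|$ are $O(\omega)$, and
$$\|e\|^2=\|B_\alpha^mx^\dagger\|^2+\|g_\alpha(A)z\|^2+o(\omega^2).$$
The first norm is positive and increasing in $\alpha$, so $\alpha\to0$. By injectivity of $A$,
$$\|B_\alpha^mx^\dagger\|=\alpha^m\|(I-B_\alpha)^mv\|=(1+o(1))\alpha^mE.$$
Since $g_\alpha$ is decreasing, $\|g_\alpha(A)z\|\ge1-(1+\delta/\alpha)^{-m}$. Thus $\delta/\alpha\to0$, and this lower bound equals $(1+o(1))m\delta/\alpha$. With $\xi=\alpha^{2m+2}E^2/\delta^2$ we arrive at
$$\omega^{-2}\|e\|^2\ge(\xi+m^2)\,\xi^{-\frac1{m+1}}-o(1).$$
The function of $\xi$ on the right has minimum $c_m^2$, attained only at $\xi=m$. This proves (i).

In the same way,
$$\|B_\alpha^{m+1}y\|^2=(1+o(1))\xi\delta^2,\qquad\|B_\alpha^{m+1}z\|=(1+o(1))\delta,\qquad\|QB_\alpha^{m+1}y\|=o(\delta).$$
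So (1.3) forces $\xi\to C^2-1$, which proves (ii). ∎

For $m=1$ there is a second obstruction.

**Proposition 2.3.** *Let $m=1$, $\varphi(\lambda)=\lambda$ and $C>1$. If rule (1.3) satisfies (1.5) for all $x^\dagger\in M_{\varphi,E}$, all $\delta>0$ and all admissible data, then $c_0\ge\sqrt{C+1}>\sqrt2$.*

**Proof.** Let $0<\lambda\in\sigma(A)$ and $0<\varepsilon<1$. Choose $v$ of norm $E$ in the spectral subspace for $[(1-\varepsilon)\lambda,(1+\varepsilon)\lambda]$. Put $x^\dagger=Av$ and $y^\delta=(1-\delta/\|y\|)y$.

As $\delta$ increases to $\|y\|/(C+1)$, the quotient $C\delta/\|y^\delta\|$ increases to $1$. Hence $\alpha\to\infty$ and $x_\alpha^\delta\to0$. Since $\omega=\sqrt{E\delta}$, we get
$$c_0\ge\sqrt{C+1}\,\frac{\|Av\|}{\sqrt{E\|A^2v\|}}\ge\sqrt{C+1}\,\frac{1-\varepsilon}{1+\varepsilon}.$$
Now let $\varepsilon\to0$. ∎

## 3. Error estimates for a fixed parameter

Let (2.1) hold and $0<\alpha<\infty$. We replace
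$$(A,\ x^\dagger,\ y^\delta,\ \omega)\qquad\text{by}\qquad(A/\alpha,\ \alpha x^\dagger/\delta,\ y^\delta/\delta,\ \alpha\omega/\delta).$$
This preserves (2.1) and the quotient $\|x_\alpha^\delta-x^\dagger\|/\omega$, and reduces the problem to $\alpha=\delta=1$. All estimates involving the following quantities refer to this normalization.

Put $B=(I+A)^{-1}$ and $S=I-B$, with symbols $r=(1+\lambda)^{-1}$ and $s=1-r$. We use the same letter for a function of $\lambda$ and the corresponding function of $A$. Define
$$G=r+\dots+r^m,\qquad P=\omega\big((1-p)r+p\omega s\big)^m,$$
$$a=\omega(1-p)^m,\qquad b=\omega^{m+1}p^m,\qquad\gamma=\max\{a/2,\,b\}.$$
The vectors $z=y^\delta-y$, $e=x^\dagger-x_\alpha^\delta$ and $g=B^{m+1}y^\delta$ satisfy
$$e=Pv-Gz,\qquad g=SPv+B^{m+1}z,\qquad\|v\|,\|z\|\le1. \tag{3.1}$$

We write $\langle\cdot,\cdot\rangle$ for the real part of the inner product. Suppose that a real quadratic form with bounded continuous coefficients in $\lambda$ is non-negative for every $\lambda>0$. By the spectral theorem it remains non-negative when $\lambda$ is replaced by $A$ and the variables by vectors. In particular,
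$$\|f_1(A)u_1+f_2(A)u_2\|^2\le\|u_1\|^2+\|u_2\|^2\qquad\text{if }f_1^2+f_2^2\le1. \tag{3.2}$$
The use of weighted quadratic inequalities for worst case errors is familiar from [4, 13].

**Lemma 3.1.** *We have $\|e\|\le\max\{a,b\}+m$ and $\|g\|^2\le1+\gamma^2$.*

**Proof.** By convexity, $P\le ar+bs$. Together with $G\le m$ this gives the first bound. Moreover, $sP\le\gamma s(2r+s)=\gamma(1-r^2)$ and $(1-r^2)^2+r^{2m+2}\le1$. So (3.2) gives the second bound. ∎

For $m=1$ we have $x^\dagger=(aI+bA)v$ and $\omega^2=a\omega+b$. Every pair $a\ge0$, $b>0$ arises in this way from some $\omega$ and $p$. For any $\Gamma\ge1$, solving a quadratic inequality shows that
$$\|e\|^2\le a\|e\|+\Gamma b\quad\Longrightarrow\quad\|e\|\le\sqrt\Gamma\,\omega. \tag{3.3}$$

**Proposition 3.2.** *Let $m=1$ and $c=b-a$. Then*
$$\|e\|^2\le a\|e\|+L,\qquad L:=\langle cg-bz,v\rangle+\langle g,z\rangle. \tag{3.4}$$
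*If $b\ge1$, then in addition:*

(i) *$\|e\|\le\frac54\omega$ for $c\le0$.*

(ii) *$\|e\|^2\le a\|e\|+2b$ for $0\le c\le1$.*

**Proof.** From (3.1) we get $e=av+cSv-Bz$ and $Se=g-Bz$. Therefore
$$\begin{aligned}\|e\|^2-a\langle e,v\rangle&=c\langle Se,v\rangle-\langle e,z\rangle+\langle Se,z\rangle\\&=c\langle g-Bz,v\rangle-\langle av+cSv,z\rangle+\langle g,z\rangle=L,\end{aligned}$$
which gives (3.4).

In case (i), Lemma 3.1 yields $\|e\|\le a+\sqrt b=(1-p+\sqrt p)\,\omega\le\frac54\omega$.

In case (ii), put $n=\sqrt{1+c^2}$. By (3.2), $\|e\|\le a+n$, and hence
$$\|e\|(\|e\|-a)\le an+1+c^2=2b-a(2-n)+(1-c)^2.$$
Both $a$ and $2-n$ are at least $1-c\ge0$, so the right-hand side is at most $2b$. ∎

**Remark 3.3.** Each rule below returns $\alpha=\infty$ only if its discrepancy is below the threshold for all finite $\alpha$. If $p=0$, then $\|x_\infty^\delta-x^\dagger\|\le\omega$ by (2.1). If $p>0$, then in the original variables $b=(\alpha\omega/\delta)^{m+1}p^m\to\infty$ and $x_\alpha^\delta\to0$ as $\alpha\to\infty$. Thus a bound (1.5) with $c_0\ge1$ extends to $\alpha=\infty$ if it was proved using only the discrepancy inequality and a fixed lower bound on $b$.

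## 4. A posteriori parameter choice

In this section $m=1$, $c=b-a$ and $t=\langle g,z\rangle$. We begin with the exact constant of the rule of Raus.

**Theorem 4.1.** *Let Assumption A$_1$ hold, let $x^\dagger\in M_{\varphi,E}$, and let $\alpha$ be chosen by rule (1.3) with $C\ge\sqrt2$. Then*
$$\|x_\alpha^\delta-x^\dagger\|\le\sqrt{C+1}\;\omega.$$
*For $\varphi(\lambda)=\lambda$ the constant cannot be reduced.*

**Proof.** Suppose first that $\|g\|\le C$ and $b\ge\sqrt{C^2-1}$, so that $b\ge1$. For $c\le1$ the bound follows from Proposition 3.2 and (3.3). For $c>1$ it suffices to show $L\le(C+1)b$.

If $t\le0$, then $L\le Cc+b\le(C+1)b$. If $0<t\le C$, it suffices to show that the right-hand side of
$$\big((C+1)b-t\big)^2-\|cg-bz\|^2\ge2Cb^2+C^2a(b+c)-2bt(C+1-c)+t^2$$
is non-negative. For $C\le2$ it is at least $2Cb^2-2Cbt+t^2\ge(2C-C^2)b^2\ge0$. For $C\ge2$ we use $b\ge C-1$, which gives $C+1-c\le2+a$. Since $2bta\le C^2a(b+c)$, the expression is then at least $(2b-t)^2$.

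By Remark 3.3 this also settles the case $\alpha=\infty$. There remains the case $\|g\|=C$ and $b<\sqrt{C^2-1}$. Here Lemma 3.1 gives $a\ge2\sqrt{C^2-1}$, so $a\ge2$ and $a>b$. Consequently
$$\|e\|\le a+1\le\tfrac32\omega<\sqrt{C+1}\,\omega.$$
Sharpness follows from Proposition 2.3. ∎

To reach $\sqrt2$, Theorem 2.2(ii) requires $C=\sqrt2$, whereas Proposition 2.3 requires $C=1$. We resolve this conflict by measuring the data differently. Put
$$\Psi_\alpha=B_\alpha^{-2}-I=\frac2\alpha A+\frac1{\alpha^2}A^2,\qquad d(\alpha)=\min_{h\in X}\max\big\{\|h\|,\ \|y^\delta-\Psi_\alpha h\|\big\}.$$
The minimum exists because the functional is continuous, convex and coercive. The quantity $d$ is a variant of Peetre's $K$-functional (see [1]).

**Splitting rule.** *If $\|y^\delta\|\le\delta$, take $\alpha=\infty$. Otherwise take the solution of*
$$d(\alpha)=\delta. \tag{4.1}$$

The rule has no free constant and uses neither $\varphi$ nor $E$.

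**Lemma 4.2.** (i) *If $\|y^\delta-\Psi_\alpha h\|\le\eta$ and $\|h\|<\eta$, then $d(\alpha)<\eta$.*

(ii) *If $\|y^\delta\|>\delta$, then (4.1) has exactly one solution.*

**Proof.** The range of $\Psi_\alpha$ is dense, so some $h_1$ has $\|y^\delta-\Psi_\alpha h_1\|<\eta$. For small $\varepsilon>0$ the vector $(1-\varepsilon)h+\varepsilon h_1$ makes both norms smaller than $\eta$. This proves (i).

Minimizers satisfy $\|h\|\le d(\alpha)\le\|y^\delta\|$. Hence $|d(\alpha)-d(\alpha')|\le\|\Psi_\alpha-\Psi_{\alpha'}\|\,\|y^\delta\|$, also with $\Psi_\infty=0$. So $d$ is continuous and tends to $\|y^\delta\|$ at infinity.

For $\alpha'<\alpha$ we have $\Psi_\alpha=\Psi_{\alpha'}T$ with $\|T\|\le\alpha'/\alpha$. As $d>0$, part (i) shows that $d$ is strictly increasing.

Finally, for any $u\in X$ the vector $h=\alpha(2I+A/\alpha)^{-1}u$ satisfies $\Psi_\alpha h=Au$ and $\|h\|\le\alpha\|u\|/2$. Since $A$ has dense range, $d(\alpha)\to0$ as $\alpha\to0$. ∎

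Our first estimate for the new rule will cover small values of $b$.

**Proposition 4.3.** *If $d(1)=1$, then $\gamma\ge1$ and $\|e\|^2\le8\gamma^2-2$.*

**Proof.** Write $x^\dagger=(2I+A)w$. Then $\|w\|\le\gamma$, $y^\delta=\Psi_1w+z$ and $e=(I+B)w-Bz$. Lemma 4.2(i) gives $\|w\|\ge1$.

For $h=w+\frac12B^2z$ we have $y^\delta-\Psi_1h=\frac12(I+B^2)z$, so likewise $\|h\|\ge1$. For real $w,z$,
$$8w^2+2z^2-\big((1+r)w-rz\big)^2-4\big(w+\tfrac12r^2z\big)^2=s\big[(3+r)w^2+2rwz+(1+r)(2+r^2)z^2\big]\ge0.$$
Therefore $\|e\|^2\le8\|w\|^2+2\|z\|^2-4\|h\|^2\le8\gamma^2-2$. ∎

If $d(1)\le1$, there is a splitting $y^\delta=z_0+\Psi_1h$ with $\|z_0\|,\|h\|\le1$. Then
$$g=B^2z_0+(I-B^2)h,\qquad\|g\|\le\sqrt2, \tag{4.2}$$
by (3.2). This bounds $\langle g-z,v\rangle$ by $1+\sqrt2$. The key step is to improve that bound to $2$.

**Lemma 4.4.** *If $d(1)\le1$ and $c\ge3$, then $\langle g-z,v\rangle\le2$.*

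**Proof.** The function
$$D=1+r^2-s(a+cs)=2-(2+a)s-(c-1)s^2$$
is positive at $s=0$ and negative at $s=\frac23$. So it has a zero $s=1-\varrho$ with $\frac13<\varrho<1$, and
$$D=(r-\varrho)N,\qquad N=\frac2{1-\varrho}+(c-1)s.$$
Put $\theta=\varrho^2$ and $\varepsilon=(r+\varrho)/N$, so that $r^2-\theta=\varepsilon D$. We claim that
$$W:=\theta(1-\theta)-\varepsilon^2(1+r^4-2D)\ge0. \tag{4.3}$$
Using $1/N\le(1-\varrho)/2$ and then the arithmetic-geometric mean inequality, we find
$$\begin{aligned}\varepsilon^2(1+r^4-2D)&\le\frac{2(r+\varrho)^2}N\Big(\frac1N+\varrho-r\Big)\\&\le(1-\varrho)(r+\varrho)^2\max\Big\{0,\frac{1+\varrho}2-r\Big\}\le(1-\varrho)\frac{(1+3\varrho)^3}{54}.\end{aligned}$$
Now (4.3) follows from
$$54\varrho^2(1+\varrho)-(1+3\varrho)^3=(3\varrho-1)(9\varrho^2+12\varrho+1)\ge0.$$

Next introduce the vectors
$$n=z_0-h,\qquad\xi=\theta z_0+(1-\theta)h-v,\qquad\zeta=z+v.$$
By (4.2), $g=v+\xi+\varepsilon Dn$. Comparison with (3.1) gives $Dv=B^2\zeta-\xi-\varepsilon Dn$. Using these two relations in turn, we obtain
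$$\begin{aligned}&2\|v\|^2+\|z\|^2+\theta\|z_0\|^2+(1-\theta)\|h\|^2-2\langle g-z,v\rangle\\&\qquad=\|\xi\|^2+\|\zeta\|^2+\theta(1-\theta)\|n\|^2-2\langle\varepsilon n,Dv\rangle\\&\qquad=\|\xi+\varepsilon n\|^2+\|\zeta-\varepsilon B^2n\|^2+\langle Wn,n\rangle\ge0.\end{aligned}$$
The first four terms on the left add up to at most $4$. ∎

**Proposition 4.5.** *If $d(1)\le1$, $b\ge1$ and $c\ge0$, then $\|e\|^2\le a\|e\|+2b$.*

**Proof.** By Proposition 3.2 it suffices to prove $L\le2b$ for $c\ge1$. From (4.2) and $c\le b$ we get $2b-t>0$ and
$$(2b-t)^2-\|cg-bz\|^2\ge b^2+2bt(c-2)+t^2.$$
The right-hand side is non-negative if $1\le c\le3$, and also if $c>3$ and $t\ge0$. In these cases $L\le\|cg-bz\|+t\le2b$.

If $c>3$ and $t<0$, Lemma 4.4 gives
$$L=c\langle g-z,v\rangle-a\langle z,v\rangle+t\le2c+a\le2b.\qquad∎$$

We can now prove the main result for the ordinary method.

**Theorem 4.6.** *Let $m=1$, let Assumption A$_1$ hold, let $x^\dagger\in M_{\varphi,E}$, and let $\alpha$ be chosen by rule (4.1). Then, for every $\delta>0$,*
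$$\|x_\alpha^\delta-x^\dagger\|\le\sqrt2\;\omega. \tag{4.4}$$
*For $\varphi(\lambda)=\lambda$ no parameter choice admits a smaller constant.*

**Proof.** If $d(1)\le1$ and $b\ge1$, then (4.4) follows from Proposition 3.2(i) for $c\le0$, and from Proposition 4.5 and (3.3) for $c\ge0$. By Remark 3.3 this includes the case $\alpha=\infty$.

If $d(1)=1$ and $b<1$, Proposition 4.3 gives $\gamma=a/2$ and $\|e\|^2\le2a^2\le2\omega^2$. The last assertion follows from Theorem 2.2(i). ∎

The new rule is also quasi-optimal, as the rule of Raus is. In particular it converges without any source condition.

**Corollary 4.7.** *For $m=1$ and every $x^\dagger\in X$, rule (4.1) yields*
$$\|x_\alpha^\delta-x^\dagger\|\le2\inf_{\beta>0}\max\{\|x_\beta-x^\dagger\|,\ \delta/\beta\}.$$

**Proof.** Fix $\beta$ and let $\eta$ be the maximum on the right. From $x^\dagger=(I+A/\beta)B_\beta x^\dagger$ we get $x^\dagger=(\eta I+\eta^2A/\delta)v$ with $\|v\|\le1$. After normalization this means $a=\alpha\eta/\delta$ and $b=a^2$.

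For finite $\alpha$, Proposition 4.3 gives $a\ge1$. Proposition 4.5 then gives $\|e\|^2\le a\|e\|+2a^2$, that is, $\|e\|\le2a$. If the rule returns $\alpha=\infty$, apply Proposition 4.5 to all large finite $\alpha$ and pass to the limit. ∎

## 5. Iterated Lavrentiev regularization

For $m\ge2$ no new rule is needed. The value $C=\sqrt{m+1}$ left open by Theorem 2.2 turns out to be optimal.

**Proposition 5.1.** *Let $m\ge2$, $\|g\|^2\le m+1$ and $b\ge\sqrt m$. Then $\|e\|\le c_m\omega$.*

**Proof.** *Step 1: the weights.* Put
$$\vartheta=m^{\frac1{2m+2}}/\omega,\qquad q=1-\vartheta,\qquad\tau=1-\vartheta^2.$$
The condition $b\ge\sqrt m$ means $p^m\ge\vartheta^{m+1}$. Hence $\vartheta\le1$ and $p\ge\vartheta^2$. With $u=s/\vartheta$ and $U=1-p+pu$ we have
$$P^2\le m\vartheta^{-2}U^{2m}. \tag{5.1}$$
Define
$$k=\frac{m-1}m,\qquad K=\frac{m^2-k}2,\qquad N=1+K\tau,$$
$$\kappa=k\vartheta^{-2},\qquad\mu=K(1+\vartheta^{-2}),\qquad\nu=N\vartheta^{-2}.$$
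Then $K\ge\frac74(m-1)$, with equality for $m=2$, and
$$(m+1)\kappa+\mu+\nu=m(m+1)\vartheta^{-2}=c_m^2\omega^2.$$
So it suffices to prove $\|e\|^2\le\kappa\|g\|^2+\mu\|z\|^2+\nu\|v\|^2$. By (3.1), this follows if for each $r\in(0,1)$ there is $\kappa'\in[k,\kappa]$ for which the real quadratic form
$$\kappa'(sPv+r^{m+1}z)^2+\mu z^2+\nu v^2-(Pv-Gz)^2 \tag{5.2}$$
is non-negative.

*Step 2: reduction to a scalar inequality.* The Cauchy–Schwarz inequality and $mr^{2m-2}\le1+(m-1)r^{2m}$ give
$$G^2/r^2\le m(m-1+r^{2m-2})\le m^2-k(1-r^{2m}).$$
Thus the coefficient of $z^2$ in (5.2) satisfies
$$H:=\mu+\kappa'r^{2m+2}-G^2\ge\mu-2Kr^2=\mu D(u),$$
where
$$D(u)=1-\frac{2\vartheta^2(1-\vartheta u)^2}{1+\vartheta^2}\ge1-r^2>0.$$
Since $sG+r^{m+1}=r$, the determinant of (5.2) equals
$$\nu H-P^2\big[\mu(1-\kappa's^2)+\kappa'r^2\big].$$
We may assume that the bracket is positive. By (5.1), it remains to prove
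$$F:=mU^{2m}\Big(1-\kappa's^2+\frac{\kappa'r^2}\mu\Big)\le N\,D(u). \tag{5.3}$$

We shall use the elementary relations
$$\vartheta q\le\tfrac14,\qquad\tau=q+\vartheta q\ge2\vartheta q,\qquad D(1)\ge1-2\vartheta^2q^2. \tag{5.4}$$
The polynomials $f_m(w)=w^{m-1}(m-(m-1)w)$ satisfy $f_{m+1}-f_m=-mw^{m-1}(1-w)^2$. Comparison with $f_2$ gives, for $w\ge0$,
$$f_m(w)\le1-(1-w)^2,\qquad wf_m(w)\le\tfrac{32}{27}. \tag{5.5}$$

*Step 3: the case $u\ge1$.* Here $U\le u$ and $r\le q$. Take $\kappa'=\kappa$, and put $\eta=\kappa r^2/\mu$ and $w=u^2/(1+\eta)$. Then $m\eta\le\frac47r^2$ and
$$F\le u^2(1+\eta)^mf_m(w)=(1+\eta)^{m+1}wf_m(w).$$

Suppose $\vartheta^2\ge\frac47$. Then $K\ge\vartheta^{-2}$, so $N\ge\vartheta^{-2}$. Also $(1+\eta)^m\le(1-m\eta)^{-1}\le1/s$ and $D(u)\ge s$. Hence $F\le u^2/s=s\vartheta^{-2}\le ND(u)$.

Suppose $\vartheta^2<\frac47$. Then $\frac15<q<1$. For $0\le x\le1$ the expression $(1+x/m)^{m+1}$ is non-increasing in $m$, as logarithmic differentiation shows. So (5.5) yields
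$$F\le\tfrac{32}{27}\big(1+\tfrac27q^2\big)^3\le1+\tfrac74q.$$
The last inequality holds at $q=\frac15$ and at $q=1$, and between these points by convexity. On the other hand, $D(u)\ge D(1)$, and (5.4) gives
$$ND(u)\ge\big(1+\tfrac74\tau\big)(1-2\vartheta^2q^2)\ge1+\tfrac74q+\tfrac74\vartheta q-\tfrac{11}2\vartheta^2q^2\ge1+\tfrac74q.$$

*Step 4: the case $u<1$.* Take $\kappa'=k$. Put $V=\tau+\vartheta^2u$ and, in this step, $w=\tau+s^2$. Then $U\le V$ because $p\ge\vartheta^2$, and $V^2\le w\le1$ by convexity.

The function $D(u)-D(1)V^2$ is concave in $u$ and vanishes at $u=1$. It is non-negative at $u=0$, since $D(0)=\tau/(1+\vartheta^2)\ge\tau^2$. Hence $D(u)\ge D(1)V^2$ on $[0,1]$, and it suffices to show $F/V^2\le ND(1)$.

From $\vartheta r=\vartheta q+\vartheta^2(1-u)\le\vartheta q+1-w$ we get
$$\frac{(m-1)r^2}\mu\le\tfrac47(\vartheta q+1-w)^2\le\tfrac43\vartheta^2q^2+(1-w)^2.$$
Inserting $s^2=w-\tau$ and using (5.5), we find
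$$\frac F{V^2}\le f_m(w)+(m-1)\tau+\frac{(m-1)r^2}\mu\le1+\tfrac47K\tau+\tfrac43\vartheta^2q^2.$$
By (5.4), $\vartheta^2q^2\le\min\{\frac1{16},\frac\tau8\}$. Therefore
$$ND(1)-\frac F{V^2}\ge\tfrac37K\tau-2K\tau\vartheta^2q^2-\tfrac{10}3\vartheta^2q^2\ge\tau\big(\tfrac{17}{56}K-\tfrac5{12}\big)\ge0,$$
since $K\ge\frac74$. This completes the proof of (5.3). ∎

**Theorem 5.2.** *Let $m\ge2$, let Assumption A$_m$ hold, let $x^\dagger\in M_{\varphi,E}$, and let $\alpha$ be chosen by rule (1.3) with $C=\sqrt{m+1}$. Then, for every $\delta>0$,*
$$\|x_\alpha^\delta-x^\dagger\|\le c_m\,\omega. \tag{5.6}$$
*For $\varphi(\lambda)=\lambda^m$ no parameter choice admits a smaller constant, and (5.6) fails for every other value of $C$.*

**Proof.** Proposition 5.1 and Remark 3.3 cover the cases $b\ge\sqrt m$ and $\alpha=\infty$. Otherwise $\|g\|^2=m+1$ and $b<\sqrt m$. Lemma 3.1 then gives $a\ge2\sqrt m>b$ and
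$$\|e\|\le a+m\le\big(1+\tfrac12\sqrt m\big)\omega.$$
Since $(1+\frac12\sqrt m)^2\le\frac54(m+1)\le c_m^2$, this proves (5.6). The remaining assertions follow from Theorem 2.2. ∎

For source conditions of power type, Theorems 2.2, 4.6 and 5.2 combine as follows.

**Corollary 5.3.** *Choose $\alpha$ by rule (4.1) if $m=1$, and by rule (1.3) with $C=\sqrt{m+1}$ if $m\ge2$. If $x^\dagger=A^\ell v$ with $0<\ell\le m$ and $v\ne0$, then*
$$\|x_\alpha^\delta-x^\dagger\|\le c_m\|v\|^{\frac1{\ell+1}}\delta^{\frac\ell{\ell+1}}.$$
*If $\ell=m$, then, with suprema taken over $\|y-y^\delta\|\le\delta$,*
$$\lim_{\delta\to0}\ \frac{\sup_{y^\delta}\|x_\alpha^\delta-x^\dagger\|}{\sup_{y^\delta}\inf_{\beta>0}\|x_\beta^\delta-x^\dagger\|}=1.$$

## 6. Application

As in [5], consider the recovery of an initial temperature $x^\dagger\in L^2(\mathbb R^2)$ from the temperature at time $1$. After Fourier transformation, $A$ is multiplication by $e^{-|\xi|^2}$. For some $\ell>0$ assume the Sobolev bound
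$$\int_{\mathbb R^2}(1+\ell+|\xi|^2)^{2\ell}\,|\widehat{x^\dagger}(\xi)|^2\,d\xi\le E^2.$$
This says that $x^\dagger\in M_{\varphi,E}$ with $\varphi(\lambda)=(1+\ell-\ln\lambda)^{-\ell}$, which is increasing and concave on $(0,1]$.

To evaluate $d(\alpha)$, write the maximum of the two squared norms as a supremum of their convex combinations and apply the minimax theorem. The minimization over $h$ is then explicit:
$$d(\alpha)^2=\sup_{0<\theta<1}\int_{\mathbb R^2}\frac{\theta(1-\theta)\,|\widehat{y^\delta}(\xi)|^2}{1-\theta+\theta\psi_\alpha(\xi)^2}\,d\xi,\qquad\psi_\alpha(\xi)=\Big(1+\frac{e^{-|\xi|^2}}\alpha\Big)^2-1.$$
This is a concave maximization in one variable. For $m=1$ and rule (4.1), Theorem 4.6 gives
$$\|x_\alpha^\delta-x^\dagger\|\le\sqrt2\,\omega=\sqrt2\,E\Big[\ln\frac E\delta\Big]^{-\ell}(1+o(1))\qquad(\delta\to0).$$

## 7. Concluding remarks

Over the class of source functions in Assumption A$_m$, a posteriori rules achieve the same error constant as a parameter choice that knows the exact solution. Sharpness refers to this class as a whole. For an individual source function, such as the one in Section 6, a smaller constant may be possible.

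The splitting rule costs more than the rule of Raus, because every evaluation of $d$ involves an inner optimization. If this matters, rule (1.3) with $m=1$ and $C=\sqrt2$ has the exact constant $\sqrt{1+\sqrt2}\approx1.554$, within ten percent of the optimum.

We have not determined the exact constant of rule (1.3) for $m=1$ and $1<C<\sqrt2$, or for $m\ge2$ and $C\ne\sqrt{m+1}$. Our proofs use self-adjointness and do not cover general accretive operators.
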